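# A Single Shared Vector Suffices for One-Shot Multiclass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When classes are revealed on the fly, a common recipe stores one example of each class and compares new instances with the stored ones under a single learned similarity. We prove that this recipe is universal. Let the classes come from an arbitrary family of partitions, and suppose that some online algorithm makes at most $M$ mistakes on previously seen classes. Then a randomized nearest-prototype algorithm, whose embedding changes only after a mistake, makes $O(M\log(M+1))$ mistakes in expectation. For transfer to unseen classes, a single dimension $d$ governs every learner. From $n$ two-way episodes we learn an embedding with error $O(d\log(n/d)/n)$, while the best unrestricted rate is $\Theta(d/n)$. Lower bounds show that the randomization, the logarithm in the error rate, and embeddings of unbounded dimension are all necessary.

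## 1. Introduction

A marine biologist keeps a catalogue of whales with one photograph per animal. She matches each sighting against the catalogue, and each newcomer adds a page. She hopes that the skill of comparing photographs is learned once, so that her mistakes do not grow with the catalogue. Could a different way of learning succeed where comparison with stored photographs fails? In this paper we show that, when computation is not restricted, it cannot.

Fink et al. (2006) modeled such tasks as online learning in which the first appearance of each class is free. Their *single-vector* method keeps the first instance of each class as a prototype. It scores a class by applying one shared weight vector to the coordinate-wise product of the instance and the prototype. The complexity term in its mistake bound does not depend on the number of classes. The same design underlies metric-based one-shot learning (Fink, 2004), matching networks (Vinyals et al., 2016) and prototypical networks (Snell et al., 2017).

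Existing analyses begin with a family of metrics or representations and compete with its best member. This is true of online metric learning (Shalev-Shwartz et al., 2004), of the optimal bounds for contrastive learning (Alon et al., 2024; Arvanitakis et al., 2026b), and of distribution-free metalearning (Aliakbarpour et al., 2024). They leave open whether every learnable problem admits a learnable metric.

There are two obstacles. First, deciding whether two instances share a class can be unlearnable when choosing between prototypes is easy. Second, the preferences of a general learner may be cyclic and asymmetric, so that no metric expresses them. Reductions from preferences to rankings (Cohen et al., 1999; Ailon & Mohri, 2008) control a loss summed over the pairs of a given set of items. We must fix one symmetric score without knowing which comparisons will be requested. The learners known for partial concept classes (Alon et al., 2021; Daskalakis & Golowich, 2024) can answer each comparison, but nothing makes their answers consistent with a score.

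We overcome both obstacles for every family of partitions. In the online setting we build a similarity each of whose mistakes can be traced to at most six instances. This brings the single-vector method within a logarithmic factor of the best algorithm of any form. In the statistical setting we filter hypotheses on one part of the sample and give priority to those that do *worst* on the other part. This rule attains the best worst-case rate possible for a learned similarity. To our knowledge these are the first such universality results. They concern mistakes and samples, and we make no claim about running time.

## 2. Problem Setting

Let $\mathcal X$ be a finite set and let $\mathcal H$ be a nonempty family of partitions of $\mathcal X$. None of our bounds depends on $|\mathcal X|$ or $|\mathcal H|$. The blocks of $h\in\mathcal H$ are its classes, and $x\sim_h x'$ means that $x$ and $x'$ share a class.

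We use the protocol of Fink et al. (2006). On trial $t$ the learner sees $x_t$, predicts a label $\hat y_t$ from the set $\mathcal Y_t$ of labels seen so far, and receives $y_t$. It makes a mistake if $\hat y_t\ne y_t\in\mathcal Y_t$. Labels are numbered in order of appearance. A sequence is *realizable* if some $h\in\mathcal H$ groups its instances exactly as the labels do. We write $M=M(\mathcal H)$ for the smallest worst-case number of mistakes of a deterministic algorithm on realizable sequences. For randomized algorithms the sequence is fixed in advance.

Represent $x$ by a binary vector $\mathbf x$ with a coordinate $\mathbf 1[x\in B]$ for every $B\subseteq\mathcal X$. Let the prototype $p^r$ be the first instance of class $r$. The single-vector method predicts

$$\hat y_t=\operatorname*{argmax}_{r\in\mathcal Y_t}\ s(x_t,p^r),\qquad s(x,p)=\langle\mathbf w,\mathbf x\odot\mathbf p\rangle=\sum_{B\ni x,p}w_B, \tag{1}$$

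with ties going to the earliest prototype. Our weights are nonnegative and make $s(x,x)$ constant. Hence Eq. (1) is the nearest-prototype rule for the Euclidean embedding $x\mapsto\sqrt{\mathbf w}\odot\mathbf x$.

Every nonnegative symmetric function $s$ on pairs of distinct instances has this form. Take $w_{\{x,a\}}=s(x,a)$ and $w_{\{x\}}=\Lambda-\sum_{a\ne x}s(x,a)$ for a large $\Lambda$, and set the other weights to zero. Then $s(x,x)=\Lambda$ exceeds all other values.

A weight vector that is rebuilt before every trial can imitate any algorithm. We therefore require that $\mathbf w$ change *only after a mistake*. In particular, a new class is enrolled just by storing its prototype. In Sec. 3 we achieve $O(M\log(M+1))$ expected mistakes under this requirement.

The following family $\mathcal H_{\ell,T}$ illustrates the difficulties. There are $T$ rows, and row $\rho$ consists of $x_\rho$ and $z_{\rho,i}$ for $i\in\mathbb Z_\ell$. A *cut* $j\in\mathbb Z_\ell$ orders every row as

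$$x_\rho,\ z_{\rho,j+1},\ z_{\rho,j+2},\ \dots,\ z_{\rho,j}.$$

A partition chooses one cut and then an arbitrary nonempty initial segment of each row. These segments are classes, and all other instances are singletons.

A learner who knows the cut makes no mistakes. It gives a new instance the label of the seen instance of its row that comes first in the order. Plurality voting over the surviving cuts therefore gives $M\le\log_2\ell$. Yet no experience with other rows tells where the segment of a fresh row ends. Moreover, for every real function $s$ and every row $\rho$, going around the cycle gives an index $i$ with

$$s(x_\rho,z_{\rho,i+1})\ \ge\ s(x_\rho,z_{\rho,i}), \tag{2}$$

although every cut $j\neq i$ allows a class that contains $x_\rho$ and $z_{\rho,i}$ and excludes $z_{\rho,i+1}$.

## 3. A universal single-vector algorithm

A *record* $\sigma$ is a partition of a subset $S\subseteq\mathcal X$. It is realizable if it equals the restriction $h|_S$ of some $h\in\mathcal H$. As in Littlestone (1988), let $m(\sigma)$ be the optimal deterministic bound on further mistakes once $\sigma$ has been observed. We set $m(\sigma)=-1$ for unrealizable records. The empty record has value $M$, and two properties hold.

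* **(P1)** If $\tau$ extends $\sigma$, then $m(\tau)\le m(\sigma)$. Indeed, the additional instances can be fed to an optimal algorithm for $\sigma$.
* **(P2)** Suppose $\tau_1$ and $\tau_2$ arise by adding the same instance to two different classes of a realizable record $\tau$. Then $\min\{m(\tau_1),m(\tau_2)\}<m(\tau)$, since an optimal algorithm for $\tau$ errs on one of them.

We first check that $M$ is the right benchmark, even for randomized learners.

**Lemma 1** *For every randomized algorithm and every $K$, some realizable sequence with at most $K$ classes causes at least $\frac12\min\{M,\lfloor K/2\rfloor\}$ expected mistakes.*

**Proof** Suppose $m(\sigma)\ge1$. We claim that some extension $\tau$ of $\sigma$ has two classes to which one further instance $x$ can be added, both results having value at least $m(\sigma)-1$. Otherwise a learner could predict the only such class, when there is one, until its first mistake, and play optimally afterwards. It would make at most $m(\sigma)-1$ mistakes.

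Pick $p$ and $q$ from the two classes. By (P1) we may restrict $\tau$ to $S\cup\{p,q\}$. Present $p$, then $q$, and then $x$ with its class chosen by a fair coin. This stage adds at most two classes, lowers $m$ by at most one, and causes a mistake with probability at least $1/2$. Repeat it $\min\{M,\lfloor K/2\rfloor\}$ times and fix the coins by averaging. ■

We now turn a realizable record $\sigma$ on $S$ into a similarity $s_\sigma$. Call an extension $\tau$ of $\sigma$ *tight* if $m(\tau)=m(\sigma)$. Write $\sigma+B$ for $\sigma$ with the additional class $B$.

For $x\notin S$, by (P2) there is at most one class of $\sigma$ such that adding $x$ to it is tight. We denote this class by $c(x)$, and set $c(x)=\emptyset$ if there is none. Distinct $x,a\notin S$ are *neighbors* if $\sigma+\{x,a\}$ is tight. Let $N(x)$ be the set of neighbors of $x$.

For distinct $a,b\in N(x)$, the records $\sigma+\{x,a\}+\{b\}$ and $\sigma+\{x,b\}+\{a\}$ cannot both be tight, by (P1) and (P2). We can thus fix a tournament $\to_x$ on $N(x)$ such that

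$$a\to_x b\quad\Longrightarrow\quad \sigma+\{x,b\}+\{a\}\ \text{ is not tight}. \tag{3}$$

Let $r_x(a)$ be the in-degree of $a$ in this tournament. For neighbors $x,a$ define

$$U(x,a)=\{x\}\cup\{b\in N(x):r_x(b)\le r_x(a)\},\qquad \delta(x,a)=\max\{|U(x,a)|,\,|U(a,x)|\}.$$

This symmetrization resembles the reciprocal neighbors used in image retrieval (Qin et al., 2011). Finally, for distinct instances let

$$s_\sigma(x,a)=\begin{cases}2&\text{if they lie in the same class of }\sigma,\\ 1+1/\delta(x,a)&\text{if they are neighbors},\\ 1&\text{if }x\notin S\text{ and }a\in c(x),\text{ or vice versa},\\ 0&\text{otherwise.}\end{cases}$$

The next lemma shows that every mistake of $s_\sigma$ has a short explanation.

**Lemma 2** *Suppose $s_\sigma(x,q)\ge s_\sigma(x,p)$. There is a set $W$ of at most six instances, depending only on $\sigma,x,p,q$, with the following property. If $h\in\mathcal H$ extends $\sigma$, $x\sim_h p$ and $x\not\sim_h q$, then either*

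*(i) $m(h|_{S\cup W})<m(\sigma)$, or*

*(ii) one of $p,q$ lies outside $S$ and shares its class in $h$ with an element of $S$.*

**Proof** If $x,p,q$ are not distinct then the hypotheses exclude every $h$, so assume that they are distinct. We use the argument of Landau (1953) on tournaments. If $a\ne b$ and the in-degree of $a$ is at most that of $b$, then a directed path of length at most two leads from $a$ to $b$. Otherwise $b$ and all its in-neighbors would point to $a$.

If $p$ and $q$ are not both neighbors of $x$, let $W=\{x,p,q\}$. If they are, then $\delta(x,q)\le\delta(x,p)$. Order $\{x,p\}$ as $(u,v)$ so that $|U(u,v)|=\delta(x,p)\ge|U(x,q)|$. Since $q\in U(x,q)$, we can choose

$$z\in U(u,v)\quad\text{with}\quad z\notin U(x,q)\setminus\{q\}.$$

In particular $z\ne x$. We fix up to two paths, each of length at most two.

* If $z\neq p$, then $z\in N(u)\setminus\{v\}$ and $r_u(z)\le r_u(v)$. Fix a path from $z$ to $v$ in $\to_u$.
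* If $z\in N(x)\setminus\{q\}$, then $r_x(q)<r_x(z)$. Fix a path from $q$ to $z$ in $\to_x$.

Let $W$ consist of $x,p,q,z$ and the midpoints of these paths.

Assume that both (i) and (ii) fail for $h$. By (P1), $h|_{S\cup W'}$ is tight for every $W'\subseteq W$. Call an instance *old* if its class in $h$ meets $S$, and *new* otherwise. Two rules hold for instances $o,a,b\in W$.

* **(R1)** If $o$ is new and $a\in N(o)$, then $a$ is new. Otherwise $h|_{S\cup\{o,a\}}$ and $\sigma+\{o,a\}$ would be two tight ways of adding $a$ to a class of $\sigma+\{o\}$, contrary to (P2).
* **(R2)** If $o$ is new, $a\to_o b$ and $b\sim_h o$, then $a\sim_h o$. Indeed, $a$ is new by (R1). If $a\not\sim_h o$, then $h|_{S\cup\{o,a,b\}}=\sigma+\{o,b\}+\{a\}$ would be tight, contrary to Eq. (3).

Suppose first that $x$ is old. Then $p$ is old, so $p\in S$ because (ii) fails. If $x\in S$, then $s_\sigma(x,p)=2>s_\sigma(x,q)$, a contradiction. If $x\notin S$, tightness gives $p\in c(x)$ and $s_\sigma(x,p)=1$. Since $q\not\sim_h x$, we have $q\notin c(x)$, so $s_\sigma(x,q)\ge1$ forces $q\in N(x)$. Then $q\notin S$, and $q$ is new because (ii) fails. By (R1), $x$ is new, a contradiction.

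Suppose now that $x$ is new. Tightness gives $p\in N(x)$. Thus $s_\sigma(x,q)>1$, so $q\in N(x)$ and $z$ is defined. We have $z\sim_h x$, either because $z=p$ or by applying (R2) backwards along the first path. Hence $z\neq q$, and tightness gives $z\in N(x)$. Applying (R2) backwards along the second path gives $q\sim_h x$, a contradiction. ■

The learner does not see the labels of $W$, so it tries all possibilities. Suppose that $s_\sigma$ errs on $x$, choosing the prototype $q$ when $p$ is correct. The *offspring* of $\sigma$ are the realizable records of two kinds:

1. extensions of $\sigma$ to $S\cup W$ with value less than $m(\sigma)$;
2. records obtained by adding $p$ or $q$, if it lies outside $S$, to a class of $\sigma$.

A line of descent from the empty record has at most $M$ steps of the first kind, and only those steps create classes. So every descendant has at most $6M$ classes, and its number of offspring is at most

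$$\prod_{i=1}^6(6M+i)+12M\ \le\ \beta:=(6M+6)^6 .$$

The algorithm in Fig. 1 keeps a weighted pool of records, with duplicates treated as distinct members. It combines weighted majority (Littlestone & Warmuth, 1994), branching on unobserved feedback (Auer & Long, 1999) and lazy resampling (Geulen et al., 2010). Let $\pi_t$ be the normalized weights before trial $t$. Let $\pi_t^+$ equal $\pi_t$ on the members that make no mistake on that trial, and zero elsewhere.

> INPUT: family $\mathcal H$; parameter $\eta\in(0,1/2]$
>
> INITIALIZE: the pool holds the empty record, which is active and has weight 1
>
> For $t=1,2,\dots$
>
> 1. Predict by Eq. (1), using the similarity of the active record.
> 2. Receive $y_t$. If it is novel, store $x_t$ as its prototype.
> 3. For each member that errs on this trial, with weight $\omega$, insert each of its offspring with weight $\eta^2\omega/\beta$ and lower its own weight to $(1-\eta)\omega$.
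> 4. If the active record erred, redraw it with probability proportional to $\pi_{t+1}-\pi_t^+$.

*Figure 1.* The universal single-vector algorithm.

**Theorem 1** *Fix any sequence and any $h\in\mathcal H$ that places its prototypes in distinct classes. Let $L$ be the number of trials with $x_t\not\sim_h p^{y_t}$. The algorithm in Fig. 1 changes its weight vector only after a mistake, and its expected number of mistakes is at most*

$$(1+4\eta)L+\frac{14M}{\eta}\ln\frac{(6M+6)^6}{\eta^2}.$$

*In particular, with $\eta=1/2$ it makes $O(M\log(M+1))$ expected mistakes on every realizable sequence.*

**Proof** The pool is a deterministic function of the sequence. Let $\epsilon_t$ be the $\pi_t$-mass of the members that err on trial $t$. That trial multiplies the total weight by at most $1-\eta(1-\eta)\epsilon_t$. Members that do not err keep their weights, so $\pi_{t+1}-\pi_t^+$ is nonnegative and has mass $\epsilon_t$. By induction the active member has law $\pi_t$. The expected number of mistakes is therefore $\sum_t\epsilon_t$.

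We follow a line of descent consistent with $h$, starting at the empty record. Suppose the current member errs on a trial with $x_t\sim_h p^{y_t}$. The prototype it chose lies in another class of $h$, so Lemma 2 provides an offspring consistent with $h$. We move to that offspring. On all other trials we stay.

At most $M$ moves are of the first kind. Each move of the second kind inserts a different prototype. These prototypes lie in distinct classes of the final record, so there are at most $6M$ such moves. Comparing the weight of the final member with the total weight gives

$$(1-\eta)^L(\eta^2/\beta)^{7M}\le\exp\Big(-\eta(1-\eta)\sum_t\epsilon_t\Big).$$

The bound follows from $-\ln(1-\eta)\le\eta+\eta^2$ and $(1+\eta)/(1-\eta)\le1+4\eta$, both valid for $\eta\le1/2$. ■

For $M\ge1$, put $C=M\ln(M+L+2)$. The choice $\eta=\min\{1/2,\sqrt{C/L}\}$ gives $L+O(C+\sqrt{LC})$, the form of bound obtained by Fink et al. (2006), with no margin assumption.

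The theorem also upgrades weak guarantees. Suppose some algorithm makes at most $C_0+K/5$ expected mistakes on all realizable sequences with at most $K$ classes, for every $K$. Lemma 1 with $K=2M$ gives $M\le10C_0$. The single-vector method then makes $O(C_0\log(C_0+2))$ expected mistakes, however many classes appear.

## 4. Sharing with unseen classes

We next learn a similarity once and apply it to classes that need not occur in training. An *episode* consists of a query $x$, at most $K$ prototypes $p_1,p_2,\dots$, and an answer $y$.

* A partition $h$ *agrees* with the episode if $x\sim_h p_j$ exactly when $j=y$.
* It *contradicts* the episode if $x\not\sim_h p_y$ and $x\sim_h p_j$ for some $j$.

A partition may do neither. Training and test episodes are drawn independently from an arbitrary distribution. The distribution is *realizable* if some $h\in\mathcal H$ agrees with its whole support. A similarity answers an episode as in Eq. (1).

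The *one-shot dimension* $d$ of $\mathcal H$ is the largest number of triples $(x;p_1,p_2)$ such that, for each of the $2^d$ ways of answering them, some $h\in\mathcal H$ agrees with all the answers. Each $h$ answers only some triples, so $d$ is the VC dimension of a partial concept class. We use two known facts about such classes.

* **(F1)** There is a deterministic predictor, independent of the order of its training set, with the following property. In any sample of two-way episodes with which some $h$ agrees, at most $d$ episodes are mispredicted when each is left out in turn (Haussler et al., 1994; Alon et al., 2021).
* **(F2)** For $d\ge 1$ and any $u\ge2$ triples, there is a set of $u^{O(d\log u)}$ complete answer vectors such that the answers of each $h$ are extended by one of them (Alon et al., 2021, Theorem 12).

For $K=2$ and $n\ge d\ge2$, the best worst-case error of an unrestricted learner given $n$ episodes is $\Theta(d/n)$. The upper bound is (F1). For the lower bound, answer $d$ shattered triples at random, give $d-1$ of them mass $1/(n+1)$ each, and give the last the remaining mass. Any learner errs with probability at least $(d-1)/(2e(n+1))$.

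The algorithm in Fig. 2 nearly matches this rate with a single vector.

> INPUT: family $\mathcal H$; $3n-1$ training episodes
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$ and set aside the first $i-1$ episodes.
> 2. Keep the partitions that agree with all remaining episodes.
> 3. List them as $h_1,h_2,\dots$ in *decreasing* order of the number of set-aside episodes that they contradict, breaking ties by a fixed order.
> 4. Output $w_B=\sum_k2^{-k}\,\mathbf 1[B\text{ is a class of }h_k]$, so that $s(x,p)=\sum_k2^{-k}\,\mathbf 1[x\sim_{h_k}p]$.

*Figure 2.* The worst-first algorithm.

Consider episodes $E_1,\dots,E_{3n}$ with which some partition in $\mathcal H$ agrees. For $1\le i\le n$, let $s_i$ be the output when $E_i$ is withheld and the index $i$ is drawn. For $0\le i\le n$, let $R_i$ be the largest number of episodes among $E_1,\dots,E_i$ contradicted by a partition in $\mathcal H$ that agrees with $E_{i+1},\dots,E_{3n}$.

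**Lemma 3** *The number of indices $i\le n$ for which $s_i$ errs on $E_i$ is at most $R_n$.*

**Proof** Let $g$ attain $R_{i-1}$. It agrees with $E_i,\dots,E_{3n}$, so it appears in the list defining $s_i$, and $R_i\ge R_{i-1}$.

Suppose $s_i$ errs on $E_i$, so that $s_i(x,p_j)\ge s_i(x,p_y)$ for some $j\ne y$. Let $f$ be the first listed partition that joins $x$ to exactly one of $p_j,p_y$. It appears no later than $g$, so it contradicts at least $R_{i-1}$ of $E_1,\dots,E_{i-1}$. Its weight exceeds the total weight of all later partitions, so it must join $x$ to $p_j$. Hence $f$ also contradicts $E_i$, and $R_i\ge R_{i-1}+1$. Summing over $i$ and using $R_0=0$ completes the proof. ■

**Lemma 4** *Let the episodes be drawn from a realizable distribution, and let $n\ge2d\ge2$. Then $\mathbb E R_n=O(d\log^2(nK))$. If $K=2$, then $\mathbb ER_n\le10\,d\ln(en/d)$.*

**Proof** For the first bound, condition on the $3n$ episodes up to their order. They contain at most $3nK$ triples $(x;p_y,p_j)$ with $j\neq y$. Let $\mathcal C$ be the set of answer vectors given by (F2). For $c\in\mathcal C$, let $Q_c$ consist of the episodes in which $c$ answers some triple incorrectly.

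If $c$ extends a partition attaining $R_n$, then $|Q_c|\ge R_n$ and $Q_c$ lies within the first $n$ positions. For each fixed $c$, the latter event has probability at most $3^{-|Q_c|}$. Thus $\mathbb E\,3^{R_n}\le|\mathcal C|$, and Jensen's inequality gives the bound.

Now let $K=2$. Contradicting an episode is then the same as agreeing with its flipped answer. Let $A_1=(E_{n+1},\dots,E_{2n})$ and $A_2=(E_{2n+1},\dots,E_{3n})$. For $I\subseteq\{1,\dots,n\}$ of size $2d$, train the predictor of (F1) on $A_2$ together with the flipped episodes indexed by $I$. If that training set is unrealizable, use a fixed predictor. Let $X_I$ and $Y_I$ count its errors, measured against the true answers, on $\{E_i:i\le n,\ i\notin I\}$ and on $A_1$ respectively.

Given the training set, these counts are independent binomials with a common parameter $\theta$. Hence

$$\mathbb E\big[(3/2)^{X_I}2^{-Y_I}\big]=\mathbb E\big[(1+\theta/2)^{n-2d}(1-\theta/2)^n\big]\le1 .$$

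Let $Z=\max\{0,\max_I(X_I\ln\frac32-Y_I\ln2)\}$. By Jensen's inequality,

$$\mathbb EZ\le\ln\Big(1+\binom n{2d}\Big)\le2d\ln\frac{en}{2d}. \tag{4}$$

To bound $Z$ from below, condition on $E_1,\dots,E_n$ and on the multiset $A_1\cup A_2$. This determines $R_n$, and we fix a partition $f$ attaining it. Let $J$ index the $R_n$ episodes that $f$ contradicts. If $R_n>2d$, draw $I$ uniformly among the $2d$-subsets of $J$. Since $f$ agrees with $A_1\cup A_2$ and with the flipped episodes of $J$, we can apply (F1) twice.

* Apply it to $A_2$ and a random $(2d+1)$-subset of the flipped episodes. A random withheld member of that subset receives its flipped answer with probability at least $1-d/(2d+1)$. Thus $\mathbb EX_I\ge(R_n-2d)/2$.
* Apply it to the flipped episodes of $I$ and a random $(n+1)$-subset of $A_1\cup A_2$. The split into $A_1$ and $A_2$ is uniform, so $\mathbb EY_I\le nd/(n+1)\le d$.

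The conditional expectation of $Z$ is therefore at least $\frac12(R_n-2d)\ln\frac32-d\ln2$. This holds trivially when $R_n\le2d$. Combining with Eq. (4) and $2/\ln\frac32<5$, we get

$$\mathbb ER_n\le2d+5\Big(d\ln2+2d\ln\frac{en}{2d}\Big)\le10\,d\ln\frac{en}d .\qquad■$$

**Theorem 2** *Let $\mathcal H$ have one-shot dimension $d\ge1$ and let $n\ge2d$. On every realizable distribution, the nearest-prototype rule learned by Fig. 2 has expected error $O(d\log^2(nK)/n)$. For $K=2$ its expected error is at most $10\,d\ln(en/d)/n$.*

**Proof** The expected error equals $\frac1n\sum_{i\le n}\Pr[s_i\text{ errs on }E_i]$. Apply Lemmas 3 and 4. ■

When $d=0$, no partition contradicts an episode with which another agrees. Then $R_n=0$ and the error is zero.

## 5. Lower bounds

The first result shows that randomization saves an exponential factor in Theorem 1.

**Proposition 1** *Consider a deterministic algorithm that predicts by maximizing a real function $s(x_t,p^r)$ and changes $s$ only after mistakes. On $\mathcal H_{\ell,\ell}$ it can be forced to make $\ell-1\ge2^M-1$ mistakes.*

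**Proof** In a fresh row $\rho$, choose $i$ as in Eq. (2). Present $z_{\rho,i+1}$ and then $z_{\rho,i}$ as novel classes, which leaves $s$ unchanged. Then present $x_\rho$ with the label of $z_{\rho,i}$. The algorithm errs, and only the cut $j=i$ is excluded. After $\ell-1$ rows some cut remains. ■

The second result shows that the two-way rate of Theorem 2 is optimal in the worst case among learned similarities, even asymmetric ones.

**Proposition 2** *For $n\ge2g\ge2$ there is a family with $d\le2g$ such that every learner that turns $n$ two-way episodes into a real function $s(x,p)$ has expected error $\Omega(g\log(n/g)/n)$ on some realizable distribution.*

**Proof** Let $\ell\ge3$ be the least integer with $(\ell-2)\ln(\ell-1)\ge4n/g$. Take $g$ disjoint copies of $\mathcal H_{\ell,2n}$, with partitions chosen independently in each.

A triple that admits both answers lies in one row. Its answer, when there is one, is the prototype that comes first in the order. The cuts that put a given prototype first form an arc of $\mathbb Z_\ell$, and three arcs produce at most six patterns. So a shattered set has at most two triples per copy, and $d\le2g$.

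In each copy draw a uniform cut $j$. In each of its rows draw $i_\rho$ uniformly from $\mathbb Z_\ell\setminus\{j\}$. Let the distribution be uniform over the episodes $(x_\rho;z_{\rho,i_\rho+1},z_{\rho,i_\rho})$, each answered by the second prototype.

With probability at least $1/4$, the test row is absent from training and its copy holds at most $4n/g$ training episodes. Condition on such a choice of rows. Let $Z$ count the indices other than $j$ that never occur as $i_\rho$ in the training episodes of this copy. Then

$$\mathbb EZ\ge(\ell-1)\exp\Big(-\frac{4n}{g(\ell-2)}\Big)\ge1,\qquad \mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2,$$

so $\Pr[Z>0]\ge1/2$. Given the training set, $j$ is uniform over the $Z+1$ missing indices.

Let $i$ satisfy Eq. (2) for the learned $s$ and the test row. When $Z>0$, we have $j\ne i$ with probability at least $1/2$. In that case $i_\rho=i$ with probability $1/(\ell-1)$, and the learner errs. The expected error is thus at least $1/(16\ell)$, and $\ell=O((n/g)/\log(n/g))$. ■

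Every single partition can be embedded perfectly in the real line. Nevertheless, learning may require arbitrarily many dimensions. The proof counts sign patterns, as Alon et al. (2024) do for triplets. It differs from the accuracy collapse shown by Arvanitakis et al. (2026a) in that the target itself needs only one dimension.

**Theorem 3** *For all $k,n\ge1$ and $\epsilon>0$ there is a family with $d\le1$ with the following property. Every learner that turns $n$ two-way episodes into an embedding $\psi:\mathcal X\to\mathbb R^k$ has expected nearest-prototype error at least $1/2-\epsilon$ on some realizable distribution.*

**Proof** By Brukhim et al. (2022, Theorem 2), for every length there is a finite nonempty set $F$ of words of that length such that:

* **(a)** for each word of $F$ and each position, another word of $F$ differs from it exactly there;
* **(b)** the projection of $F$ onto any two positions contains no $2\times2$ product set.

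Take length $2G\Delta$, with $G$ and $\Delta$ large. Divide the positions into $G$ groups, each with two halves of $\Delta$ positions. For each group $g$, create an instance $a_{g,\lambda}$ for every possible first half $\lambda$. Create two instances $b_{g,\mu,0}$ and $b_{g,\mu,1}$ for every possible second half $\mu$.

Fix bits $\xi(g,\lambda,\mu)$, to be chosen below. A word $f\in F$ defines a partition as follows. If $f$ reads $(\lambda,\mu)$ on group $g$, then $a_{g,\lambda}$ and $b_{g,\mu,\xi(g,\lambda,\mu)}$ form a class. All other instances are singletons.

Consider a triple that admits both answers. Its prototypes name different values of the same half of one group. Thus its two answers force different letters at some position. Two shattered triples cannot use the same position, and by (b) they cannot use different positions. Hence $d\le1$.

The distribution for $f$ picks a uniform group $g$ and presents $(a_{g,\lambda};b_{g,\mu,0},b_{g,\mu,1})$, where $f$ reads $(\lambda,\mu)$ on $g$. The answer is given by $\xi(g,\lambda,\mu)$. Draw $f$ uniformly from $F$. The test group $g$ is absent from training with probability at least $1-n/G$, independently of $(f,g)$. In that event $\psi$ depends on $f$ only through its letters outside group $g$.

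Given those letters, $(\lambda,\mu)$ is a uniform edge of a bipartite graph. By (a) this graph has minimum degree at least $\Delta$. If it has $\Gamma$ edges, it therefore has at most $2\Gamma/\Delta$ vertices. The predictions of $\psi$ on the edges are given by the signs of $\Gamma$ quadratic polynomials in $v\le4k\Gamma/\Delta$ coordinates of $\psi$.

By Warren (1968), $\Gamma\ge v$ quadratics in $v$ variables have at most $(8e\Gamma/v)^v$ strict sign patterns. Ties are covered by shifting the polynomials by a small constant. So for $\Delta\ge4k$ there are at most $e^{\theta\Gamma}$ prediction patterns, where $\theta=(4k/\Delta)\ln(2e\Delta/k)$.

For uniformly random $\xi$, Hoeffding's maximal inequality bounds the expected accuracy of the best pattern by $1/2+\sqrt{\theta/2}$. Fix $\xi$ so that this bound holds on average over $(f,g)$. This choice does not depend on the learner. Every learner then has expected error at least $(1-n/G)(1/2-\sqrt{\theta/2})$, which exceeds $1/2-\epsilon$ for large $G$ and $\Delta$. ■

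## 6. Discussion

One shared vector and one stored example per class suffice whenever any algorithm can keep its mistakes independent of the number of classes. They also suffice whenever any algorithm can learn from one-shot episodes. Insisting on a metric costs only logarithmic factors, whereas insisting on a fixed dimension can make learning impossible.

For $K=2$, Lemmas 3 and 4 use only that hypotheses are partial binary functions. Every finite partial concept class is therefore learned, at the rate of Theorem 2, by a weighted vote of its own members. Alon et al. (2021) showed that outputting a single member can fail, and asked for principles that take the place of empirical risk minimization. The worst-first rule is one such principle.

We have not determined whether the factor $\log(M+1)$ in Theorem 1 is necessary, or whether the squared logarithm for $K>2$ can be reduced to a single one. It also remains to find natural families for which these similarities can be computed efficiently.
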